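\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\els}{\sigma_{\mathrm{ELS}}}
\newcommand{\uls}{\sigma_{\mathrm{ULS}}}

\title{Notes on Example-Level versus User-Level Sampling\\ in the Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle a conjecture of Charles, Z. et al. [Fine-Tuning Large Language Models with User-Level Differential Privacy (2024)]. It compares two ways of running $T$ steps of DP-SGD when each user holds $K$ examples: sampling examples at rate $q$, or sampling users at rate $q$. The conjecture states that the noise multipliers needed for user-level $(\epsilon,\delta)$-privacy satisfy $\els\le K\uls$. We prove this for all $K$, $T$ and $q$ whenever $\min(1,\epsilon,qT)\ge 10^6\delta$. The unrestricted statement is false, and none of the three terms in the minimum can be dropped. For a single step, $\epsilon,q\ge4\delta$ suffices. The comparison was previously known for one-sided R\'enyi divergences of integer order.
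\end{abstract}

\section{Introduction}

User-level differential privacy (DP) protects all the examples that one person contributes to a training set. There are two standard ways to obtain it with DP-SGD. Example-level sampling (ELS) samples and clips individual examples, while user-level sampling (ULS) samples users and clips their averaged gradients. Tight accountants are available for both \citep{mog,ganesh,schuchardt,charles}, but they give the required noise only implicitly. \citet{charles} conjectured that, with $K$ examples per user and equal sampling rates, the noise multiplier of ELS is at most $K$ times that of ULS. In other words, at equal compute and equal clipping norm, ELS adds no more noise to the averaged gradient. They supported this numerically and proved an analogue for one-sided R\'enyi divergences of integer order. That analogue does not order the exact $(\epsilon,\delta)$ calibrations, and we know of no later progress.

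\citet{charles} also offered a heuristic: privacy is roughly a convex function of the sensitivity, so Jensen's inequality should favor ELS. The obstacle is that the probability of detecting a Gaussian shift is convex only while it is small. Our starting point is an idea of \citet{kalinin}, who proved a conjecture of \citet{raisa} on batch sizes. For one step of the Sampled Gaussian Mechanism, he showed that a small $\delta$ forces the noise above the critical level at which the optimal test detects a sampled record with probability $1/2$. We prove a statement of this kind for $T$ steps. It cannot cover every outcome of the sampling, since a user who is sampled unusually often may be easy to detect. We therefore show that the slack in Jensen's inequality on the remaining outcomes pays for these exceptions.

\subsection{Sampled Gaussian Mechanism for Groups}

For $c>0$, let $H_c(P,Q):=\sup_A\,(P(A)-cQ(A))$ be the hockey-stick divergence. Let $G$ be a standard Gaussian vector in $\R^T$, with law $Q$. Independently of $G$, let $B_1,\dots,B_K\in\{0,1\}^T$ have independent Bernoulli$(q)$ entries. For $\sigma>0$, put
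\begin{equation}
S:=\frac1K\sum_{k=1}^K B_k,\qquad P_K:=\text{the law of } G+S/\sigma .
\end{equation}
In particular, $P_1$ is the law of $G+B_1/\sigma$. By Theorems 1 and 2 of \citet{charles}, after rescaling, the tight $\delta$ of ELS with noise multiplier $K\sigma$ is
\begin{equation}
\Psi_K(\sigma):=\max\{H_{e^\epsilon}(P_K,Q),\,H_{e^\epsilon}(Q,P_K)\},
\end{equation}
and that of ULS with noise multiplier $\sigma$ is $\Psi_1(\sigma)$. Writing $\sigma_K:=\inf\{\sigma>0:\Psi_K(\sigma)\le\delta\}$, the calibrated noise multipliers are
\begin{equation}
\els=K\sigma_K,\qquad \uls=\sigma_1 .
\end{equation}

\begin{conjecture}[\citealp{charles}]
For all $\epsilon,\delta,T,q$ and $K$, we have $\els\le K\uls$.
\end{conjecture}

Equality holds when $K=1$ or $q=1$. Our result concerns the other cases.

\begin{theorem}
Let $K\ge2$, $T\ge1$, $\epsilon>0$ and $q,\delta\in(0,1)$.
\begin{enumerate}
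\item[(a)] If $\min(1,\epsilon,qT)\ge10^6\delta$, then $\els<K\uls$.
\item[(b)] If $T=1$ and $\epsilon,q\ge4\delta$, then $\els\le K\uls$.
\item[(c)] If $1-(1-q)^T\le\delta<1-(1-q)^{KT}$, then $\els>K\uls$. The same reversed inequality holds for $T=1$, $K=2$ and any fixed $\delta<q$, once $\epsilon$ is small enough.
\end{enumerate}
\end{theorem}

For example, part (a) covers every group size and every run of at least one expected epoch with $\epsilon\ge1$ and $\delta\le10^{-6}$.

\section{Proof of Theorem}

Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We write $N_k$ for the number of ones in $B_k$. We also set $N:=N_1\sim\mathrm{Bin}(T,q)$ and $\bar N:=\frac1K\sum_kN_k$.

Suppose that $P$ is the law of $G+U$, where $U$ is independent of $G$, exchangeable, finitely supported in $[0,\infty)^T$ and not identically zero. Its privacy loss is
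\[
\Lambda_P(x):=\log\frac{dP}{dQ}(x)=\log\E\, e^{\langle U,x\rangle-\|U\|^2/2}.
\]
This function is convex, symmetric in the coordinates, strictly increasing in each of them and unbounded above. Its level sets have measure zero, and $\Lambda_P(0)<0$.

The inequality of \citet{ehrhard} states that, for convex sets $C,C'\subset\R^T$ of Gaussian measure in $(0,1)$ and $t\in[0,1]$,
\[
\Phi^{-1}\big(Q(tC+(1-t)C')\big)\ge t\,\Phi^{-1}(Q(C))+(1-t)\,\Phi^{-1}(Q(C')).
\]
Applied to the sets $\{x:\Lambda_P(x+v)\le w\}$, it shows that
\begin{equation}\label{eq:concave}
(v,w)\mapsto\Phi^{-1}\big(\Pr(\Lambda_P(G+v)\le w)\big)\quad\text{is concave on }\R^T\times(\inf\Lambda_P,\infty).
\end{equation}
For fixed $v$ this function tends to infinity with $w$, so it lies below a supporting line of positive slope $1/s$ at each point. Writing $\succeq$ for stochastic domination, we obtain for real $z$
\begin{equation}\label{eq:tangent}
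\Pr(\Lambda_P(G+v)>w)=\Phi(-z)\quad\Longrightarrow\quad\Lambda_P(G+v)\succeq w+s(Z-z)\ \text{ for some }s>0.
\end{equation}

We begin with the basic properties of $\Psi_K$. The last assertion below only serves to discard one of the two divergences. For $K=1$ it is the ordering considered by \citet{lebeda}; we include a proof for completeness and claim no priority for it.

\begin{lemma}[Properties of $\Psi_K$]\label{lem:psi}
For every $K\ge1$, the function $\Psi_K$ is continuous and nonincreasing, with limits $1-(1-q)^{KT}$ at $0$ and $0$ at infinity. Moreover, $\Psi_K(\sigma)=H_{e^\epsilon}(P_K,Q)$.
\end{lemma}

\begin{proof}
We start with the last assertion, using the classical argument of counting sign changes. Suppose that $H_{e^\epsilon}(P_K,Q)<H_{e^\epsilon}(Q,P_K)$. The quantity $H_{e^\epsilon}(\cN(s,1),\cN(0,1))$ is symmetric in the two distributions and takes every value in $(0,1)$. Choose $s>0$ for which it lies strictly between these two numbers, and set
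\[
D(c):=H_c(P_K,Q)-H_c(\cN(s,1),\cN(0,1)).
\]
The identity $H_{1/c}(P,Q)=1-1/c+H_c(Q,P)/c$ gives $D(e^{-\epsilon})>0>D(e^\epsilon)$. Since $D$ vanishes at $0$ and at infinity, its derivative takes the signs $+,-,+$ in this order. However,
\[
D'(e^w)=Q(\Lambda_{P_K}\le w)-\Phi(w/s+s/2),
\]
and by \eqref{eq:concave} the set where this is positive is an interval. This is a contradiction.

For monotonicity, let $\sigma'>\sigma$ and $t=\sigma/\sigma'$. Multiplying the output by $t$ and adding independent $\cN(0,(1-t^2)I)$ noise preserves $Q$ and replaces $\sigma$ by $\sigma'$ in $P_K$. Such post-processing cannot increase $H_{e^\epsilon}$. Continuity and the limit at infinity follow because a Gaussian law is continuous in its mean in total variation. Finally, $H_{e^\epsilon}(P_K,Q)\le\Pr(S\ne0)=1-(1-q)^{KT}$, and the sets $\{x:\sum_tx_t>\sigma^{-1/2}\}$ attain this bound in the limit $\sigma\to0$.
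\end{proof}

Fix $\sigma$, and consider the optimal test for ELS together with its detection probability:
\begin{equation}
A:=\{\Lambda_{P_K}>\epsilon\},\qquad F(v):=\Pr(G+v/\sigma\in A).
\end{equation}
The function $F$ is symmetric and nondecreasing in each coordinate. Let $F_n$ be its value at a binary vector with $n$ ones. Then
\begin{equation}\label{eq:reduction}
\Psi_K(\sigma)=\E F(S)-e^\epsilon F_0,\qquad \Psi_1(\sigma)\ge\E F_N-e^\epsilon F_0 .
\end{equation}
Our aim is thus to prove $\E F(S)<\E F_N$. We first show that calibration keeps $F_n$ small unless $n$ is far in the upper tail of $N$. This is the counterpart of Kalinin's bound for $T$ steps.

\begin{lemma}[Detection probabilities]\label{lem:detect}
Assume that $\min(1,\epsilon)\ge10^6\delta$, $\Psi_K(\sigma)\le\delta$ and $\Psi_1(\sigma)\le\delta$. Then $\E F_N\le2.5\cdot10^{-5}$, and $F_n\le1/4$ for every $n$ with $\Pr(N\ge n)\ge100\delta$.
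\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_{P_K}$, $\alpha=Q(A)=\Phi(-z)$, $\beta=e^\epsilon\alpha$ and $L=\log(1/\alpha)$. Note that $\beta\le P_K(A)\le1$. By \eqref{eq:tangent}, $\Lambda(G)\succeq\epsilon+s(Z-z)$ for some $s>0$. Hence $1=\E e^{\Lambda(G)}\ge e^{\epsilon-sz}$, so $sz\ge\epsilon$ and $z>0$. The standard Mills ratio bound $\Phi(-z)\le\phi(z)\frac{z^2+2}{z^3+3z}$ gives
\[
\E(Z-z)_+=\phi(z)-z\Phi(-z)\ge\frac{z\alpha}{z^2+2}.
\]
It follows that
\[
\delta\ge\E\big(e^{\Lambda(G)}-e^\epsilon\big)_+\ge e^\epsilon s\,\E(Z-z)_+\ge\frac{\epsilon\beta}{z^2+2}.
\]
If $z\le2$, this yields $\delta/\epsilon\ge\Phi(-2)/6>10^{-6}$, which is excluded. So $z>2$ and $\alpha\le\phi(z)/z\le e^{-1-z^2/2}$. This means $z^2+2\le2L$, and therefore
\begin{equation}\label{eq:beta}
\epsilon\beta\le2\delta L .
\end{equation}
Substituting $L=\epsilon+\log(1/\beta)$ gives $\beta\le2\cdot10^{-6}(1+\log(1/\beta))$. This forces $\beta<2.4\cdot10^{-5}$, since otherwise $\log(1/\beta)<11$. Consequently $L>10$ and $\E F_N\le\beta+\delta\le2.5\cdot10^{-5}$.

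For the second claim, suppose that $r:=\Pr(N\ge n)\ge100\delta$ and $F_n>1/4$. Then $n\ge1$. Let $R$ be the law of $G+B_1/\sigma$ given $N=n$, so that $R(A)=F_n$. As in amplification by subsampling \citep{balle}, put $c:=1+(e^\epsilon-1)/r$. The set $A':=\{\Lambda_R>\log c\}$ is symmetric and increasing, so $P_1(A')\ge(1-r)Q(A')+rR(A')$. Hence $\delta\ge P_1(A')-e^\epsilon Q(A')\ge rH_c(R,Q)$, and
\begin{equation}\label{eq:small}
H_c(R,Q)\le0.01 .
\end{equation}
We will contradict this bound. From \eqref{eq:beta},
\[
c\alpha=\alpha+(1-e^{-\epsilon})\beta/r\le\alpha+0.02L\le0.021L .
\]
By symmetry, the law of $\Lambda_R$ under $R$ is that of $W:=\Lambda_R(G+v)$ for one fixed vector $v$. Choose $w$ with $\Pr(W>w)=\Phi(-1)<0.16$. Then $1/4<R(A)\le0.16+e^w\alpha$, so $e^w\ge0.09/\alpha$. In particular,
\[
ce^{-w}\le L/4,\qquad w\ge L-3 .
\]
By \eqref{eq:tangent}, $W\succeq w+t(Z-1)$ for some $t>0$. Thus $1=\E e^{-W}\le e^{-w+t+t^2/2}$, which gives $t+t^2/2\ge L-3>7$. It follows that $t>2.5$ and $e^t\ge1+(L-3)+t^3/6\ge L$. We conclude that
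\[
H_c(R,Q)=\E(1-ce^{-W})_+\ge(1-ce^{-w-t})\Pr(W\ge w+t)\ge\tfrac34\Phi(-2)>0.017,
\]
contrary to \eqref{eq:small}.
\end{proof}

Next we prove the required form of Jensen's inequality. It relies on two elementary estimates, Lemmas~\ref{lem:sqrt} and~\ref{lem:overshoot}, which we postpone.

\begin{lemma}[Averaging]\label{lem:average}
Assume that $\E F_N\le2.5\cdot10^{-5}$, and let $m$ be the largest $n\le T$ with $F_n\le1/4$. If $m=T$ or $\Pr(N\ge m)\le e^{-5}$, then $\E F(S)<\E F_N$.
\end{lemma}

\begin{proof}
The polytope $\Pi:=\{v\in[0,1]^T:\sum_tv_t\le m\}$ is the convex hull of the binary vectors with at most $m$ ones. By \eqref{eq:concave}, $\Phi^{-1}\circ F$ is convex, so $F\le F_m\le1/4$ on $\Pi$. Lemma~\ref{lem:sqrt} then shows that $\sqrt F$ is convex on $\Pi$. Set
\[
j:=\sqrt{F_m}\le\tfrac12,\qquad y_k:=\sqrt{F_{\min(N_k,m)}},\qquad\bar y:=\frac1K\sum_ky_k .
\]
The $y_k$ are independent and identically distributed. Denote their mean by $a$ and their variance by $V$, and note that $a\le\sqrt{\E F_N}\le0.005$.

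If $m=T$, convexity gives $\E F(S)\le\E\bar y^2=a^2+V/K<a^2+V=\E F_N$. Here $V>0$ because $F_T\ge P_K(A)>Q(A)=F_0$.

Now let $m<T$, and write $\theta:=\Pr(N\ge m)$ and $\theta':=\Pr(N>m)>0$. Let $d$ be the number of indices $k$ with $N_k<m$, and define
\begin{equation}\label{eq:xi}
\omega:=\min\left(1,\frac{\sum_k(N_k-m)_+}{\sum_k(m-N_k)_+}\right),\qquad\xi:=\frac{\omega d}K,
\end{equation}
with $\omega:=0$ if $d=0$. Suppose that $\bar N\le m$. Some $B_k$ may lie outside $\Pi$, and we bring them inside by mixing them with the others. Let $v$ be the weighted average of the $B_k$ with weight $\omega$ when $N_k<m$ and weight $1$ otherwise. By the choice of $\omega$, its coordinates sum to $m$, so $v\in\Pi$. Moreover,
\[
S=\frac{1-\omega}K\sum_{k:\,N_k<m}B_k+\frac{K-d+\omega d}K\,v ,
\]
where the last term is absent if $d=K$. Convexity and $\sqrt{F(v)}\le j$ give $\sqrt{F(S)}\le\bar y+j\xi$.

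When $\bar N>m$ we use only $F(S)\le1$. Since $\bar y-a$ has mean zero and variance at most $V/2$, Minkowski's inequality yields
\[
\E F(S)\le a^2+2aj\,\E\xi+\Big(\sqrt{V/2}+j\sqrt{\E\xi^2}\Big)^2+\Pr(\bar N>m).
\]
On the other hand, $F_n>1/4$ for $n>m$, so $\E F_N\ge a^2+V+(1/4-j^2)\theta'$. By Lemma~\ref{lem:overshoot}, $2aj\,\E\xi\le0.009\,\theta'$. The difference $\Delta:=\E F_N-\E F(S)$ therefore satisfies
\begin{equation}\label{eq:gap}
\Delta\ge V-\Big(\sqrt{V/2}+j\sqrt{\E\xi^2}\Big)^2+\big(\tfrac14-j^2-0.009\big)\theta'-\Pr(\bar N>m).
\end{equation}

First consider $j\le1/6$. As $0\le\xi\le1$, Lemma~\ref{lem:overshoot} bounds the square in \eqref{eq:gap} by $V+2j^2\E\xi\le V+3.5j^2\theta'$. The same lemma bounds the last term, and we get
\[
\Delta\ge\big(\tfrac14-4.5j^2-0.009-0.11\big)\theta'\ge0.006\,\theta'>0 .
\]

Now consider $j>1/6$. Then $\theta\le\E F_N/j^2\le9\cdot10^{-4}<e^{-7}$, so the second half of Lemma~\ref{lem:overshoot} applies. Also $a\le0.03j$, which gives $V\ge(j-a)^2\theta\ge0.94j^2\theta$. Hence $j^2\E\xi^2\le0.046j^2\theta\le0.049V$, and
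\[
V-\Big(\sqrt{V/2}+j\sqrt{\E\xi^2}\Big)^2\ge\Big(1-\big(\sqrt{0.5}+\sqrt{0.049}\big)^2\Big)V\ge0.137V\ge\frac{j^2\theta'}8 .
\]
Since $j^2\le1/4$, we obtain $\Delta\ge\big(\tfrac14-\tfrac78j^2-0.009-0.015\big)\theta'\ge0.007\,\theta'>0$.
\end{proof}

We can now prove the theorem. Part (a) uses one more postponed fact about the binomial distribution, Lemma~\ref{lem:step}.

\begin{proof}[Proof of part (a)]
We have $1-(1-q)^{KT}\ge1-e^{-qT}\ge\frac12\min(1,qT)>\delta$. By Lemma~\ref{lem:psi}, $\sigma:=\sigma_K$ is positive and finite, and $\Psi_K(\sigma)=\delta$. Suppose that $\sigma_1\le\sigma$. Then $\Psi_1(\sigma)\le\delta$, so Lemma~\ref{lem:detect} applies. Let $m$ be as in Lemma~\ref{lem:average}. If $m<T$, then $F_{m+1}>1/4$, and hence
\[
\Pr(N>m)<100\delta\le10^{-4}\min(1,qT).
\]
By Lemma~\ref{lem:step}, this implies $\Pr(N\ge m)\le e^{-5}$. So the hypotheses of Lemma~\ref{lem:average} hold whether or not $m=T$, and \eqref{eq:reduction} gives $\Psi_1(\sigma)>\Psi_K(\sigma)=\delta$. This contradiction shows that $\sigma_K<\sigma_1$.
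\end{proof}

\begin{proof}[Proof of part (b)]
Since $\delta<q$, we have $\sigma_1>0$ and $\Psi_1(\sigma_1)=\delta$. Put $\mu:=1/\sigma_1$ and $\tau:=(e^\epsilon-1)/q$. The result of \citet{kalinin} is that $\epsilon,q\ge4\delta$ implies
\begin{equation}\label{eq:kalinin}
\mu^2<2\log(1+\tau).
\end{equation}
For $s\in[0,1]$ let $g(s):=H_{1+s\tau}(\cN(\mu s,1),\cN(0,1))$. Then $g(0)=0$ and $\delta=qg(1)$. Because $e^\epsilon=\E(1+S\tau)$, we also have $\Psi_K(\sigma_1)\le\E g(S)$. It therefore suffices to show that $g(s)/s$ is nondecreasing on $(0,1]$, as then $\E g(S)\le qg(1)$. We have
\[
g(s)=\Phi(\mu s-t)-(1+s\tau)\Phi(-t),\qquad t=\frac{\mu s}2+\frac{\log(1+s\tau)}{\mu s}.
\]
As in Kalinin's proof, the identity $\phi(\mu s-t)=(1+s\tau)\phi(t)$ cancels the terms that involve the derivative of $t$. What remains is
\[
sg'(s)-g(s)=\int_{-t}^{\mu s-t}\big(\phi(\mu s-t)-\phi(x)\big)\,dx .
\]
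By \eqref{eq:kalinin}, $\log(1+s\tau)\ge s\log(1+\tau)\ge\mu^2s^2/2$. Thus $\mu s-t\le0$ and the integrand is nonnegative.
\end{proof}

\begin{proof}[Proof of part (c)]
In the first case, Lemma~\ref{lem:psi} gives $\sigma_1=0<\sigma_K$.

In the second case, choose $\sigma$ so that $H_1(P_1,Q)=q\big(2\Phi(\frac1{2\sigma})-1\big)$ equals $\delta$. This divergence is attained by the half-line $(\frac1{2\sigma},\infty)$. The probability of that half-line given $S=1/2$ is $1/2$, which is the average of its probabilities given $S=0$ and $S=1$. So it has the same measure under $P_2$ as under $P_1$. It is not optimal for $P_2$, because at its endpoint
\[
\frac{dP_2}{dQ}=1+2q(1-q)\big(e^{1/(8\sigma^2)}-1\big)>1 .
\]
Hence $H_1(P_2,Q)>\delta$. After a slight increase of $\sigma$ we have $H_1(P_1,Q)<\delta<H_1(P_2,Q)$. By continuity, $\Psi_1(\sigma)<\delta<\Psi_2(\sigma)$ for all small $\epsilon>0$, and then $0<\sigma_1<\sigma<\sigma_2$.
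\end{proof}

It remains to prove the three postponed estimates, none of which involves privacy.

\begin{lemma}\label{lem:sqrt}
The function $\sqrt\Phi$ is increasing and convex on $(-\infty,\Phi^{-1}(1/4)]$.
\end{lemma}

\begin{proof}
For $x>0$, the second derivative of $\sqrt\Phi$ at $-x$ has the sign of $f(x):=\Phi(-x)-\phi(x)/(2x)$. Since $f'(x)=\frac12\phi(x)(x^{-2}-1)$, the function $f$ increases on $(0,1]$ and then decreases to $0$. We have $\Phi(-2/3)>0.252$ and $\frac34\phi(2/3)<0.240$. So $f>0$ on $[2/3,\infty)$, and $\Phi^{-1}(1/4)<-2/3$.
\end{proof}

\begin{lemma}\label{lem:step}
If $0\le m<T$ and $\Pr(N\ge m)>e^{-5}$, then $\Pr(N>m)\ge10^{-4}\min(1,qT)$.
\end{lemma}

\begin{proof}
Write $p_n:=\Pr(N=n)$. If the claim fails, then $p_m>e^{-5}-10^{-4}>0.0066$ and
\[
\rho:=\frac{p_{m+1}}{p_m}=\frac{(T-m)q}{(m+1)(1-q)}<\frac{\min(1,qT)}{66}.
\]
For $m\le2$ this is impossible, since $T-m\ge T/(m+1)$ gives $\rho\ge qT/9$. For $m\ge3$,
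\[
\frac{p_{m-2}}{p_m}=\frac1{\rho^2}\cdot\frac{m(m-1)}{(m+1)^2}\cdot\frac{(T-m)^2}{(T-m+1)(T-m+2)}\ge\frac1{\rho^2}\cdot\frac38\cdot\frac16 .
\]
This gives $p_{m-2}>0.0066\cdot66^2/16>1$, which is also impossible.
\end{proof}

\begin{lemma}\label{lem:overshoot}
Let $K\ge2$, $m<T$, $\theta=\Pr(N\ge m)$ and $\theta'=\Pr(N>m)$, and let $\xi$ be given by \eqref{eq:xi}. If $\theta\le e^{-5}$, then
\[
\E\xi\le\tfrac74\theta',\qquad\Pr(\bar N>m)\le0.11\,\theta'.
\]
If $\theta\le e^{-7}$, then in addition
\[
\E\xi^2\le0.046\,\theta,\qquad\Pr(\bar N>m)\le0.015\,\theta'.
\]
\end{lemma}

\begin{proof}
We compare $N$ with an exponential variable, a standard device for distributions with increasing hazard rate. The ratios $p_{n+1}/p_n$ decrease in $n$, so $p_n/\Pr(N\ge n)$ increases. Hence $\eta(n):=-\log\Pr(N\ge n)$ is convex on $\{0,\dots,T\}$. Put $h:=\eta(m)\ge5$ and $\kappa:=\eta(m+1)-h>0$.

Let $X_1,\dots,X_K$ be independent standard exponential variables, and realize $N_k$ as the largest $n\le T$ with $\eta(n)\le X_k$. Then $N_k\ge m$ if and only if $X_k\ge h$, and $N_k>m$ if and only if $X_k\ge h+\kappa$. Convexity of $\eta$ gives
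\begin{equation}\label{eq:exp}
\kappa(N_k-m)\le\eta(N_k)-h\le X_k-h .
\end{equation}
Below, $\Gamma_i$ denotes a sum of $i$ independent standard exponential variables.

\emph{The tail of $\bar N$.} If $\bar N>m$, then some $X_k\ge h+\kappa$, and $\sum_k(X_k-h)\ge\kappa$ by \eqref{eq:exp}. A union bound and the memoryless property give
\[
\Pr(\bar N>m)\le\theta'\cdot K\Pr\big(\Gamma_K\ge(K-1)h\big).
\]
For $K=2$ the factor after $\theta'$ equals $2(1+h)e^{-h}$. For $K\ge3$, Markov's inequality for $e^{2\Gamma_K/3}$ bounds it by $K3^Ke^{-2(K-1)h/3}$, which decreases in $K$ and so is at most $81e^{-4h/3}$. Both expressions are below $0.11$ for $h\ge5$ and below $0.015$ for $h\ge7$.

\emph{The mean of $\xi$.} Condition on the set $I:=\{k:X_k\ge h\}$, whose size $i=K-d$ has law $\mathrm{Bin}(K,\theta)$. If $i=0$ or $d=0$, then $\xi=0$. Otherwise $\Gamma:=\sum_{k\in I}(X_k-h)$ is distributed as $\Gamma_i$. It is independent of $Y:=\frac1d\sum_{k\notin I}X_k<h$, which is stochastically dominated by $\Gamma_d/d$. By \eqref{eq:exp},
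\begin{equation}\label{eq:xibound}
K\xi\le\min\Big(d,\ \frac{\Gamma}{h-Y}\Big).
\end{equation}
Chebyshev's inequality for $\Gamma_d/d$ gives $d\Pr(Y>3\mid I)\le1/4$. Splitting \eqref{eq:xibound} at $Y=3$, we find $\E[K\xi\mid I]\le i/2+1/4\le3i/4$. Thus $\E\xi\le\frac34\theta$.

We also have $K\xi\le\sum_k(N_k-m)_+$, because $\sum_k(m-N_k)_+\ge d$. By convexity of $\eta$,
\[
\E\xi\le\sum_{n>m}\Pr(N\ge n)\le\frac{\theta'}{1-\theta'/\theta}.
\]
Together these two bounds give $\E\xi\le\theta'+(\theta'/\theta)\,\E\xi\le\frac74\theta'$.

\emph{The second moment of $\xi$.} Let $h\ge7$. On $[0,4.9]$ we have $(7-y)^{-2}\le e^{y/2}/49$, since the left side is log-convex and the inequality holds at both endpoints. Also $\E[e^{Y/2}\mid I]\le\E e^{\Gamma_d/(2d)}\le2$ by Jensen's inequality. Next,
\[
d^2\Pr(\Gamma_d>4.9d)\le0.009\qquad\text{for all }d\ge1 .
\]
Indeed, the left side equals $e^{-4.9}$ for $d=1$ and $43.2\,e^{-9.8}$ for $d=2$. For $d\ge3$, Chernoff's bound shows that it is at most $d^2(4.9e^{-3.9})^d\le d^210^{-d}$. Splitting \eqref{eq:xibound} at $Y=4.9$ now gives, for $i,d\ge1$,
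\[
\E[K^2\xi^2\mid I]\le\tfrac2{49}\,i(i+1)+0.009\le0.0454\,i(i+1).
\]
Finally, $\E[i(i+1)]=2K\theta+K(K-1)\theta^2\le K^2\theta(1+\theta)$, so $\E\xi^2\le0.046\,\theta$.
\end{proof}

\textbf{Remark.}

We have not optimized the constant $10^6$, and part (b) suggests that a much smaller one may be enough. However, no choice of constant allows a term to be removed from $\min(1,\epsilon,qT)$. Take $\delta=1-(1-q)^T$ in the first family of part (c). Letting $q\to0$ shows that the term $qT$ is needed, and taking $\epsilon$ and $qT$ large shows that the term $1$ is needed. The second family, in which $\delta/q$ is arbitrarily small and both noise multipliers are positive, shows that the term $\epsilon$ is needed.

\end{document}
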